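# The Factor Strength Needed for Prediction When Serial Dependence is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how weak latent factors can be before consistent prediction becomes impossible. The model is Gaussian, with $N$ predictors, $T\ll N$ observations, $K$ serially independent factors, and $D\le K$ targets whose factor exposures are well conditioned if $D\ge2$. Idiosyncratic errors are independent across predictors and share an unknown bounded serial covariance. The error at the forecast date is independent of the sample. Over all loadings of strength at least $\lambda$, uniformly consistent linear forecasts exist if and only if $\lambda\gg (N/T)\min(N/T,\sqrt T)^{-1/(2J)}$, where $J=K-D+1$. For $N\lesssim T^{3/2}$ the same limit holds for arbitrary forecasts. It lies below the level $N/T$ required by principal components, in a range where no method can recover the in-sample factors. A combination of $J$ ridge regressions attains it.

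Keywords: weak factors, supervised PCA, minimax lower bound, ridge regression, moment matching

## 1 Introduction

Since Stock and Watson (2002), factor-based forecasts have been justified by first showing that the factors are recovered in sample. Recovery is governed by
$$\delta=\frac{N}{T\lambda},$$
where $\lambda$ is the smallest eigenvalue of $\beta'\beta$ and $\beta$ is the loading matrix. The theory of principal component analysis (PCA) in Bai and Ng (2023) requires $\delta\to0$.

Giglio, Xiu and Zhang, henceforth GXZ, show that both PCA and partial least squares (PLS) can give biased forecasts when $\delta$ has a positive limit. Their example uses errors $U=\epsilon A$, where a bounded matrix $A$ creates serial dependence. Their remedy, supervised PCA (SPCA), uses the target to find subsets of predictors on which the corresponding ratio vanishes. For loadings of order $N^{-\nu/2}$, their consistency theorem requires $N^{2\nu}\log(NT)/T\to0$. Even PCA on the best subset requires $N^\nu/T\to0$.

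We ask how far any use of the target can go when selection offers no way out. We work with a multi-factor version of their example, with noisy targets and $N/T\to\infty$. Factors are i.i.d. Gaussian, $A$ is unknown, and the forecast date is independent of the sample. With $K$ factors and $D\le K$ non-redundant targets, linear forecasts can be uniformly consistent exactly when
$$\delta^{2J}\Big(\frac TN+\frac1{\sqrt T}\Big)\to0,\qquad J=K-D+1.\tag{1}$$
So $\delta$ may diverge polynomially. Each additional factor lowers the admissible exponent, and each additional target offsets one factor. For one target and polynomially growing $\delta$, the expression in (1), capped at one, is the minimax rate.

For example, take $T\asymp N^{2/3}$ with loadings spread over all predictors. The theorem of GXZ covers $\nu<1/3$, and the PCA condition is $\nu<2/3$. In our model the exact range is $\nu<2/3+1/(6J)$.

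Our work relates to several strands of the weak-factor literature. Wang and Fan (2017) correct the eigenvalue bias of PCA for independent observations, and Choi and Yuan (2025) study PCA under weak loadings. Boot and Keijsers (2025) compare PCA, ridge and random projection forecasts. Zhu (2019) gives minimax results for estimation and inference in factor models without strong factors. Fan and Liao (2022) estimate factors from weights that are independent of the errors. Hounyo and Li (2026) and Hou et al. (2026) develop supervised methods for mixed-frequency and matrix data. To our knowledge, neither direction of (1) was known.

Several of our tools are borrowed. The resolvent calculation is of the kind used by Benaych-Georges and Nadakuditi (2011). The polynomial identity behind our estimator is the one that makes population PLS terminate (Helland, 1990). Kobak et al. (2020) observe that high-dimensional noise acts as an implicit ridge penalty, and Kong and Valiant (2018) extrapolate from estimated moments. Luo et al. (2024) and Atanasov et al. (2024) estimate ridge risk from dependent samples. Our lower bound combines moment matching, as in Wu and Yang (2020), with a Gaussian change of measure. That change of measure follows the treatment of spherical integrals in Guionnet and Maïda (2005) and is related to the likelihood expansions of Onatski et al. (2013).

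Section 2 gives the model and the procedure, Section 3 states the results, and Section 4 concludes. The supplement contains the proofs.

## 2 Methodology

### 2.1 Notation

The operator, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm MAX}$. The matrix $\mathbb P_B$ projects onto the column space of $B$. For symmetric $B$, the matrix $B_+$ is obtained by setting its negative eigenvalues to zero. We write $a\lesssim b$ for $a=O(b)$ and $a\lesssim_{\rm P}b$ for $a=O_{\rm P}(b)$. Throughout, $T\to\infty$ and $N/T\to\infty$, while $1\le D\le K$ are fixed. Given a strength $\lambda>0$, set
$$J=K-D+1,\qquad \delta=\frac N{T\lambda},\qquad \eta=\frac TN+\frac1{\sqrt T}.$$

### 2.2 Model Setup

We observe an $N\times T$ matrix of predictors and a $D\times T$ matrix of targets,
$$X=\beta F+U,\qquad Y=\alpha F+Z.\tag{2}$$
Each column of $Y$ holds the future values that the same column of $X$ is meant to predict.

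**Assumption 1.** The columns of $F$ are i.i.d. $\mathcal N(0,\mathbb I_K)$, and those of $Z$ are i.i.d. $\mathcal N(0,\Sigma_z)$ with $\|\Sigma_z\|\le1$. The errors are $U=\epsilon A$, where $\epsilon$ has i.i.d. standard normal entries and $A$ is a non-random $T\times T$ matrix with $\|A\|\le1$. The matrices $F$, $Z$ and $\epsilon$ are independent.

**Assumption 2.** $\lambda_{\min}(\beta'\beta)\ge\lambda$ and $\|\alpha\|\le1$. If $D\ge2$, then $\lambda_{\min}(\alpha\alpha')\ge a_0$ for a fixed $a_0\in(0,1/4]$.

Let $\mathcal P(\lambda)$ be the set of all such $(\beta,\alpha,\Sigma_z,A)$. All four components are unknown. There is no upper bound on $\beta$, so strong and weak factors may coexist, and no eigenvalue separation is imposed.

At the forecast date we observe $x_*=\beta f_*+u_*$, where $f_*\sim\mathcal N(0,\mathbb I_K)$ and $u_*\sim\mathcal N(0,\mathbb I_N)$ are independent of each other and of the sample. This is our version of Assumption 4(iii) of GXZ. A *linear forecast* is $\widehat\gamma x_*$, where the weights $\widehat\gamma$ are any function of $(X,Y)$, possibly randomized. SPCA, PLS, ridge and the lasso all have this form. The loss is
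$$L(\gamma)={\rm E}\|\gamma x_*-\alpha f_*\|^2=\|\gamma\beta-\alpha\|_{\rm F}^2+\|\gamma\|_{\rm F}^2 .$$
The weights are *uniformly consistent* on a class if $\sup{\rm P}(L(\widehat\gamma)>c)\to0$ over that class for every $c>0$.

### 2.3 Prediction via Combined Ridge Regressions

Set $R_0=\mathbb I_T$. For $j\ge1$, define the ridge weights
$$\widehat\gamma_j=N^{-1}YR_jX',\qquad R_j=(j\,\mathbb I_T+N^{-1}X'X)^{-1}.$$
Let $\Theta=T\beta'\beta/N$. Lemma S1 shows that
$$\widehat\gamma_j\beta\approx s_j:=\alpha\,g_j\Theta(\mathbb I_K+g_j\Theta)^{-1}\tag{3}$$
for distinct positive scalars $g_j$. Each ridge forecast therefore captures only a small fraction of a weak factor. Two informal examples show the cost of undoing this shrinkage.

**Example 1.** Let $K=D=1$ and $\Theta=1/\delta$. The ridge weights must be multiplied by a number of order $\delta$, which raises their squared norm to order $\delta^2T/N$. The multiplier must also be learned. To first order, quadratic forms in $Y$ reveal only $\alpha^2/\delta$, which confounds factor strength with predictability. Separating the two requires the next term, $\alpha^2/\delta^2$, to exceed the sampling error $T^{-1/2}$.

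**Example 2.** Let $K=2$ and $D=1$, with two different eigenvalues of order $1/\delta$. The factors are shrunk by different amounts, so no single multiplier corrects both. A combination of two ridge forecasts does, with coefficients of order $\delta^2$. Both requirements of Example 1 then involve $\delta^4$.

Held-out dates may be correlated with the training dates, so we do not estimate the coefficients by cross-validation. We use ratios of quadratic forms to traces.

**Algorithm 1** (Combined ridge regressions)

1. **Inputs:** $X$, $Y$, $x_*$, and an integer $m$.
2. For $0\le i,j\le m$, compute $\widehat H_{ij}=YR_iR_jY'/{\rm tr}(R_iR_j)$.
3. Form the $D\times mD$ matrix $\widehat\phi$ and the $mD\times mD$ matrix $\widehat\Psi$ with blocks
$$\widehat\phi_j=\widehat H_{00}-\widehat H_{0j},\qquad \widehat\Psi_{ij}=\widehat H_{00}-\widehat H_{i0}-\widehat H_{0j}+\widehat H_{ij},\qquad 1\le i,j\le m.$$
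4. Compute $\widehat B=(\widehat B_1,\dots,\widehat B_m)=\widehat\phi\,(\widehat\Psi_++\eta\,\mathbb I)^{-1}$.
5. **Outputs:** $\widehat\gamma=\sum_{j=1}^m\widehat B_j\widehat\gamma_j$ and the forecast $\widehat\gamma x_*$.

## 3 Asymptotic Theory

### 3.1 Consistency in Prediction

**Theorem 3.1.** *For any fixed $m\ge J$, Algorithm 1 satisfies, uniformly over $\mathcal P(\lambda)$,*
$$L(\widehat\gamma)\lesssim_{\rm P}\eta\,(1\vee\delta)^{2J}.$$

The algorithm does not use $\lambda$, and it needs only an upper bound on $K$. It is consistent whenever $\delta$ is bounded. The shrinkage found in Propositions S2.2 and S2.4 of GXZ can thus be removed without selecting predictors or knowing $A$.

### 3.2 The Limit of Prediction

**Theorem 3.2.** *Consider the statement that, for some $c>0$,*
$$\liminf\ \inf_{\widehat\gamma}\ \sup_{\mathcal P(\lambda)}{\rm P}\big(L(\widehat\gamma)\ge c\rho\big)>0.\tag{4}$$

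*(i) If $\eta\delta^{2J}\gtrsim1$, then (4) holds with $\rho=1$.*

*(ii) If $D=1$ and $\delta\ge N^{c_0}$ for some $c_0>0$, then (4) holds with $\rho=1\wedge\eta\delta^{2K}$.*

*In both parts the supremum may be restricted to $\lambda_{\max}(\beta'\beta)\le5\lambda$, $A'A\succeq\mathbb I_T/7$ and $\Sigma_z\succeq\mathbb I_D/2$. If $\delta\ge N^{c_0}$, it may be further restricted to $\|\beta\|_{\rm MAX}\le C(\lambda/N)^{1/2}$ for a sufficiently large constant $C$.*

Theorem 3.1 and part (i), applied along subsequences, show that (1) is necessary and sufficient for uniformly consistent weights on $\mathcal P(\lambda)$. There is no logarithmic gap. Substituting powers of $N$ gives the result in the parametrization of GXZ.

**Corollary 3.1.** *Let $T\asymp N^b$ with $0<b<1$, and let $\lambda=N^{1-\nu}$ with $0\le\nu<1$. Restrict $\mathcal P(\lambda)$ to $\|\beta\|_{\rm MAX}\le CN^{-\nu/2}$, with $C$ sufficiently large. Uniformly consistent weights exist if and only if*
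$$\nu<b+\frac{(1-b)\wedge(b/2)}{2(K-D+1)}.$$

These models satisfy Assumption 2 of GXZ with all $N$ predictors in the informative subset. They satisfy Assumptions 1, 3 and 4 there by standard Gaussian bounds. The corollary therefore limits every extension of their Theorem 3.2, to any linear forecast, under those four assumptions. Their full-rank condition on $\alpha$, which they use for inference, corresponds to $J=1$. Here the rank of $\alpha$ already matters for consistency.

The impossibility also extends to an informative subset of size $N_0\asymp N^a$, with $b<a<1$. Apply Theorem 3.2 to $N_0$ predictors and append $N-N_0$ independent white-noise series. The forecaster could have simulated these series, and any weight on them only adds to the loss. Uniform consistency therefore fails once $\nu\ge b+\{(a-b)\wedge(b/2)\}/(2J)$. We do not claim that this bound is attained for $a<1$.

When $N$ is not too large, nonlinear forecasts do not help.

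**Theorem 3.3.** *Suppose $N\lesssim T^{3/2}$ and $\eta\delta^{2J}\gtrsim1$. There is $c>0$ such that every forecast $\widehat y=\widehat y(X,Y,x_*)$ satisfies*
$$\liminf\ \sup_{\mathcal P(\lambda)}{\rm P}(\|\widehat y-\alpha f_*\|\ge c)>0 .$$

For larger $N$, the vector $x_*$ could itself serve as a set of weights in the manner of Fan and Liao (2022). We leave the limit of such forecasts open.

### 3.3 Recovery of the Factors

**Proposition 3.1.** *If $\delta\to\infty$, then every $K\times T$ estimator $\widehat F=\widehat F(X,Y)$ satisfies*
$$\sup_{\mathcal P(\lambda)}{\rm P}\big(\|\mathbb P_{\widehat F'}-\mathbb P_{F'}\|\ge1/3\big)\to1 .$$

Factor space recovery, as in Theorem 3.3(ii) of GXZ, thus cannot be extended to diverging $\delta$ on this class, even with supervision. For $1\ll\delta\ll\eta^{-1/(2J)}$, the target can be predicted although the factors that generated the sample cannot be recovered from it.

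## 4 Conclusion

In a Gaussian factor model with unknown serial dependence, linear forecasts can use factors weaker than the PCA condition allows. The exact gain is a factor of $(N/T\wedge\sqrt T)^{1/(2J)}$.

The upper bound relies on serially independent factors and target errors, and on an independent forecast date. The lower bound uses an unknown $\Sigma_z$ and the full freedom of $A$. Its serial covariance is rotation invariant in law, as in the simulations of GXZ. Known structure in $A$, such as short memory, defines a different problem that our lower bound does not cover.

## References

Atanasov, A., J. A. Zavatone-Veth, and C. Pehlevan (2024). Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607.

Bai, J. and S. Ng (2023). Approximate factor models with weaker loadings. *Journal of Econometrics 235*, 1893–1916.

Benaych-Georges, F. and R. R. Nadakuditi (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics 227*, 494–521.

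Boot, T. and B. Keijsers (2025). Diffusion index forecasts under weaker loadings: PCA, ridge regression, and random projections. arXiv:2506.09575.

Choi, J. and M. Yuan (2025). High dimensional factor analysis with weak factors. *Journal of Econometrics 252*, 106086.

Fan, J. and Y. Liao (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *Journal of the American Statistical Association 117*, 909–924.

Giglio, S., D. Xiu, and D. Zhang. Prediction when factors are weak. Manuscript, with supplement.

Guionnet, A. and M. Maïda (2005). A Fourier view on the R-transform and related asymptotics of spherical integrals. *Journal of Functional Analysis 222*, 435–490.

Helland, I. S. (1990). Partial least squares regression and statistical models. *Scandinavian Journal of Statistics 17*, 97–114.

Hou, W., Z. Gao, and R. S. Tsay (2026). Supervised factor-augmented matrix regression with weak factors. arXiv:2611.08941.

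Hounyo, U. and Z. Li (2026). Supervised mixed-frequency learning for macro-financial forecasting when factors are weak. arXiv:2608.12589.

Kobak, D., J. Lomond, and B. Sanchez (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *Journal of Machine Learning Research 21*(169), 1–16.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems 31*.

Luo, K., Y. Li, and P. Sur (2024). ROTI-GCV: Generalized cross-validation for right-rotationally invariant data. arXiv:2406.11666.

Onatski, A., M. J. Moreira, and M. Hallin (2013). Asymptotic power of sphericity tests for high-dimensional data. *Annals of Statistics 41*, 1204–1231.

Stock, J. H. and M. W. Watson (2002). Forecasting using principal components from a large number of predictors. *Journal of the American Statistical Association 97*, 1167–1179.

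Timushev, D. A., A. N. Tikhomirov, and A. A. Kholopov (2008). Rate of convergence to the semicircle law for the Gaussian orthogonal ensemble. *Theory of Probability and Its Applications 52*, 171–177.

Wang, W. and J. Fan (2017). Asymptotics of empirical eigenstructure for high dimensional spiked covariance. *Annals of Statistics 45*, 1342–1374.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics 48*, 1981–2007.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

# Supplement

## S1 Mathematical Proofs

### S1.1 Proof of Theorem 3.1

Write $\bar\delta=1\vee\delta$. Stack the matrices $s_1,\dots,s_m$ of (3) into an $mD\times K$ matrix $s$. By Lemma S1,
$$\|\widehat\phi-\alpha s'\|+\|\widehat\Psi-ss'\|\lesssim_{\rm P}\eta .$$
Since $ss'\succeq0$, Weyl's inequality gives the same bound for $\widehat\Psi_+-ss'$.

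By Lemma S2, with probability tending to one there is a matrix $B$ with $Bs=\alpha$ and $\|B\|\lesssim\bar\delta^J$. Its blocks beyond the $J$th are zero. Then
$$\widehat B-B=e\,(\widehat\Psi_++\eta\mathbb I)^{-1},\qquad e=(\widehat\phi-\alpha s')-B(\widehat\Psi_+-ss')-\eta B,$$
and $\|e\|\lesssim_{\rm P}\eta\bar\delta^J$. It follows that $\|\widehat B-B\|\le\|e\|/\eta\lesssim_{\rm P}\bar\delta^J$ and $\|(\widehat B-B)\widehat\Psi_+^{1/2}\|^2\le\|e\|^2/\eta$. Hence
$$\|\widehat Bs-\alpha\|^2\le\|e\|^2/\eta+\|\widehat\Psi_+-ss'\|\,\|\widehat B-B\|^2\lesssim_{\rm P}\eta\bar\delta^{2J}.$$
Lemma S1 also gives $\|\widehat\gamma\beta-\widehat Bs\|\lesssim_{\rm P}\eta\bar\delta^J$ and $\|\widehat\gamma\|^2\lesssim_{\rm P}(T/N)\bar\delta^{2J}$. Combining the three bounds proves the theorem. □

### S1.2 Proof of Theorem 3.2

In both parts $\tau:=1/\delta\to0$. Fix an integer $n\ge1$ and a sequence $h\in(0,1]$, with $h=1$ if $D\ge2$, such that
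$$n=1\quad\text{or}\quad h\tau^{2J}\lesssim T^{-1/2}.\tag{S1}$$
We prove (4) with
$$\rho=h\wedge\Big\{\Big(\frac TN+\frac{\tau^2}T\Big)\tau^{-2nJ}\Big\},\tag{S2}$$
and choose $n$ and $h$ at the end. Constants may depend on $n$, $K$ and the constant in (S1).

**Step 1: hypotheses with matching moments.** For $i=1,\dots,n$, let $\mathcal J_i$ be the symmetric tridiagonal $J\times J$ matrix with off-diagonal entries $1/4$ and diagonal $(3,\dots,3,3+i/(2n))$. Its eigenvalues $\ell_{i1},\dots,\ell_{iJ}$ are simple and lie in $[2,4]$. The squared first coordinates $p_{ik}$ of its unit eigenvectors are positive and sum to one.

All $nJ$ eigenvalues are distinct. A common eigenvalue of two of these matrices would be a common root of two consecutive leading characteristic polynomials, which the three-term recurrence excludes. Moreover,
$$\sum_kp_{ik}\ell_{ik}^{\,j}=(\mathcal J_i^{\,j})_{11}\ \text{ does not depend on $i$ for }0\le j\le2J-2,\tag{S3}$$
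because a closed walk from the first index needs $2J-1$ steps to use the last diagonal entry.

For $k\le J$, put $\xi_{ik}=7\tau\ell_{ik}$. Let $t_{ik}<1$ solve $t_{ik}/(1+t_{ik}^2)=\xi_{ik}$, and set
$$\alpha_{ik}=\{h(1+t_{ik}^2)p_{ik}/\ell_{ik}\}^{1/2},\qquad \sigma_i^2=1-h\sum_kp_{ik}/\ell_{ik}\in[1/2,1].$$
For $k>J$, put $t_{ik}=14\tau$. For large $T$, all $t_{ik}$ lie in $[14\tau,30\tau]$. Write $\Delta_i={\rm diag}(t_{i1},\dots,t_{iK})$, and let $F_k$ be the $k$th row of $F$.

Under hypothesis $i$, the first target is $\sum_{k\le J}\alpha_{ik}F_k$ plus noise of variance $\sigma_i^2$. Target $d\ge2$ is $F_{J+d-1}/\sqrt2$ plus independent noise of variance $1/2$. Since $h/4\le\sum_k\alpha_{ik}^2\le1$, the conditions on $\alpha$ and $\Sigma_z$ hold.

**Step 2: a prior on $(\beta,A)$.** Let $W$ be drawn from the Gaussian orthogonal ensemble (GOE), with density proportional to $\exp(-T\,{\rm tr}\,W^2/4)$ on symmetric $T\times T$ matrices. Then $\|W\|\to2$ in probability. Put $A=\{(4\mathbb I+W)/7\}^{1/2}$ if $\|W\|\le3$, and $A=\mathbb I$ otherwise.

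Independently, let $\beta=\zeta\{\Delta_i/(7T)\}^{1/2}$, where the $N\times K$ matrix $\zeta$ has i.i.d. standard normal entries. With probability tending to one, the eigenvalues of $\beta'\beta$ lie in $[\lambda,5\lambda]$. Let ${\rm P}_i$ be the joint law of the parameters and the data. It suffices to bound $\max_i{\rm P}_i(L(\widehat\gamma)\ge c\rho)$ away from zero.

Define $G=W+F'\Delta_iF/T$. With probability tending to one, $\|W\|\vee\|G\|\le3$. On this event, given $(F,Z,W)$, the rows of $X$ are i.i.d. $\mathcal N(0,(4\mathbb I+G)/7)$. The conditional mean of $\beta$ given $(F,Z,W,X)$ is
$$\bar\beta=T^{-1}X(4\mathbb I+G)^{-1}F'\Delta_i .\tag{S4}$$

Let $\gamma$ be the first row of $\widehat\gamma$. The rows of $\beta$ are conditionally independent with covariance $O(\tau/T)$, so
$$\|\gamma(\beta-\bar\beta)\|=o_{\rm P}(1)\|\gamma\|.\tag{S5}$$
Put $w=T^{-1/2}(4\mathbb I+G)^{-1}X'\gamma'$. By (S4), (S5) and the triangle inequality, $L(\widehat\gamma)\ge(1-o_{\rm P}(1))\mathcal L_i$, where
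$$\mathcal L_i=\sum_{k\le J}\big(T^{-1/2}t_{ik}F_kw-\alpha_{ik}\big)^2+\|\gamma\|^2 .$$

**Step 3: a conditionally Gaussian model.** Let $\pi_{ik}(\mu)=(1+t_{ik}^2-t_{ik}\mu)^{-1}$. Define a law ${\rm Q}_i$ for $(F,Z,G,X)$ as follows. The matrix $G$ is GOE conditioned on $\|G\|\le3$. Given $G$, the objects $F_1,\dots,F_K,Z,X$ are independent, with $F_k\sim\mathcal N(0,\pi_{ik}(G))$ and with $Z$ and $X$ distributed as above.

By Lemma S3, the laws of $(F,Z,G,X)$ under ${\rm P}_i$ and ${\rm Q}_i$ differ by $o(1)$ in total variation. We work under ${\rm Q}_i$ from now on. Let $\mathcal D$ consist of $(G,X,Y)$ and any randomization, so that $w$ is a function of $\mathcal D$.

Let $\mu_1,\dots,\mu_T$ be the eigenvalues of $G$. Let $y_r$ and $w_r$ be the coordinates of the first target and of $w$ in its eigenbasis. Given $G$, the $y_r$ are independent $\mathcal N(0,v_i(\mu_r))$, where
$$v_i(\mu)=\sigma_i^2+\sum_{k\le J}\alpha_{ik}^2\pi_{ik}(\mu)=1+h\sum_{j\ge1}(7\tau\mu)^j\sum_kp_{ik}\ell_{ik}^{\,j-1}.$$
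By (S3), uniformly on $[-3,3]$,
$$v_i=1+O(\tau),\qquad |v_i-v_1|\lesssim h\tau^{2J}.\tag{S6}$$

The remaining components of $\mathcal D$ have the same law under every hypothesis, and they are independent of $y$ given $G$. Thus
$$\log\frac{d{\rm Q}_i}{d{\rm Q}_1}(\mathcal D)=\frac12\sum_r\Big\{\log\frac{v_1(\mu_r)}{v_i(\mu_r)}+y_r^2\Big(\frac1{v_1(\mu_r)}-\frac1{v_i(\mu_r)}\Big)\Big\}.$$
By (S1) and (S6), its conditional mean and variance under ${\rm Q}_1$ are bounded. The event $\mathcal E=\{\|X\|^2\le2N,\ \|y\|^2\le2T\}$ has probability tending to one. The laws of $\mathcal D$ therefore satisfy
$$\int_{\mathcal E}\min_i d{\rm Q}_i\gtrsim1.\tag{S7}$$

**Step 4: the conditional loss.** Given $\mathcal D$, the coordinates of $F_k$ in the eigenbasis are independent Gaussians. For $k\le J$, their means are $\alpha_{ik}\pi_{ik}(\mu_r)y_r/v_i(\mu_r)$, and their variances are at least
$$\pi_{ik}(\mu_r)\sigma_i^2/v_i(\mu_r)\ge1/4.\tag{S8}$$
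Note that $t_{ik}\pi_{ik}(\mu)=\xi_{ik}/(1-\xi_{ik}\mu)$. So $T^{-1/2}t_{ik}F_kw$ is conditionally Gaussian, with variance $\gtrsim\tau^2\|w\|^2/T$ and mean $\alpha_{ik}\psi_i(\xi_{ik})$, where
$$\psi_i(\xi)=\frac1{\sqrt T}\sum_r\frac{\xi}{1-\xi\mu_r}\,\frac{w_ry_r}{v_i(\mu_r)} .$$

The square of a Gaussian variable is at least its expectation with probability at least $1/7$. Also, $\alpha_{ik}^2\gtrsim h$, and on $\mathcal E$ we have $\|\gamma\|^2\ge T\|w\|^2/(2N)$. Hence on $\mathcal E$, with conditional ${\rm Q}_i$-probability at least $1/7$,
$$\mathcal L_i\gtrsim h\max_{k\le J}\{1-\psi_i(\xi_{ik})\}^2+\Big(\frac TN+\frac{\tau^2}T\Big)\|w\|^2 .\tag{S9}$$
By (S1), (S6) and the Cauchy–Schwarz inequality, $|\psi_i(\xi_{ik})-\psi_1(\xi_{ik})|\lesssim\tau\|w\|/\sqrt T$ on $\mathcal E$. The last term of (S9) absorbs this difference, so (S9) also holds with $\psi_1$ in place of $\psi_i$.

**Step 5: no weights suit every hypothesis.** Take the divided difference of $1-\psi_1$ at the $nJ+1$ nodes consisting of $0$ and the $\xi_{ik}$. It equals a derivative of order $nJ$ at some point of $[0,28\tau]$, divided by $(nJ)!$. It is therefore $O(\|w\|)$ on $\mathcal E$.

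All distances between nodes are of exact order $\tau$. So the divided difference is also a linear combination of the values at the nodes, with coefficients of exact order $\tau^{-nJ}$. The value at $0$ is one. Thus on $\mathcal E$, for every $w$,
$$\max_{i,k}|1-\psi_1(\xi_{ik})|+\tau^{nJ}\|w\|\gtrsim1.\tag{S10}$$
By (S9) and (S10), for each $\mathcal D\in\mathcal E$ there is an $i$ with ${\rm Q}_i(\mathcal L_i\ge c\rho\mid\mathcal D)\ge1/7$. Summing over $i$ and using (S7) gives $\sum_i{\rm Q}_i(\mathcal L_i\ge c\rho)\gtrsim1$. This proves (4) with $\rho$ as in (S2).

**Step 6: choice of $n$ and $h$.** Taking $n=h=1$ gives $\rho\ge1\wedge(T/N)\delta^{2J}$.

If $\delta^{2J}\gtrsim\sqrt T$, then $n=3$ and $h=1$ satisfy (S1). They give $\rho\ge1\wedge(\delta^{6J-2}/T)\ge1\wedge(\delta^{4J}/T)\gtrsim1$. Splitting the sequence according to which term of $\eta$ is larger proves (i).

For (ii), take $h=1\wedge(\delta^{2K}/\sqrt T)$, and take $n$ so large that $\delta^{2nK-2}\ge T$. Then $\rho=h$. Together with the first choice, this proves (ii).

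Finally, suppose $\delta\ge N^{c_0}$, and draw the entries of $\zeta$ from the bounded law of Lemma S4. Then $\|\beta\|_{\rm MAX}\lesssim(\tau/T)^{1/2}=(\lambda/N)^{1/2}$, and the eigenvalue bounds are unchanged. The rows of $\beta$ remain conditionally independent with covariance $O(\tau/T)$. By that lemma, (S5) still holds, and the law of $(F,Z,G,X)$ changes by $o(1)$ in total variation. The rest of the proof applies as written. □

### S1.3 Proof of Theorem 3.3

Here $\eta\asymp T/N$, so $(T/N)\delta^{2J}\gtrsim1$. Use the construction above with $n=h=1$ and Gaussian $\zeta$. For $E\succeq0$, the Kullback–Leibler divergence of $\mathcal N(a,\mathbb I+E)$ from $\mathcal N(a,\mathbb I)$ is at most $\|E\|_{\rm F}^2/4$. We apply this twice.

Given $(F,Z,W,X,f_*)$, the vector $x_*$ is $\mathcal N(\bar\beta f_*,\mathbb I+E)$ with $\|E\|_{\rm F}^2\lesssim_{\rm P}N\tau^2/T^2\to0$. At a cost of $o(1)$ in total variation, we may therefore take $x_*=\bar\beta f_*+u_*$ and pass to ${\rm Q}_1$.

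Let $\widetilde\beta={\rm E}_{{\rm Q}_1}(\bar\beta\mid\mathcal D)$. Given $(\mathcal D,f_*)$, the vector $x_*$ is now $\mathcal N(\widetilde\beta f_*,\mathbb I+E)$. By (S4), this $E$ has rank at most $T$, and $\|E\|\lesssim_{\rm P}N\tau^2/T^2$. Hence $\|E\|_{\rm F}^2\lesssim_{\rm P}N^2\tau^4/T^3\to0$, and we may take $x_*=\widetilde\beta f_*+u_*$.

In this last model, let $\alpha_{[1]}$ be the first row of $\alpha$. Given $(\mathcal D,x_*)$, the variable $\alpha_{[1]}f_*$ is Gaussian with variance
$$\min_\gamma\big\{\|\gamma\widetilde\beta-\alpha_{[1]}\|^2+\|\gamma\|^2\big\}.$$
For $k\le J$, the $k$th entry of $\gamma\widetilde\beta$ is $\alpha_{1k}\psi_1(\xi_{1k})$. By (S10), on $\mathcal E$ the minimum is $\gtrsim1\wedge(T/N)\delta^{2J}\gtrsim1$. Any forecast thus errs by a fixed amount with conditional probability at least $1/7$. □

### S1.4 Proof of Proposition 3.1

Take $n=h=1$ and work under ${\rm Q}_1$. Steps 1–4 above need only $\tau\to0$. By (S8), $F_1$ is conditionally Gaussian with covariance at least $\mathbb I_T/4$. Anderson's inequality shows that $\|F_1(\mathbb I-\mathbb P_{\widehat F'})\|^2$ stochastically dominates $\chi^2_{T-K}/4$. Also, $\|F_1\|^2\le2T$ with probability tending to one. Hence
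$$\|\mathbb P_{\widehat F'}-\mathbb P_{F'}\|\ge\frac{\|F_1(\mathbb I-\mathbb P_{\widehat F'})\|}{\|F_1\|}\ge8^{-1/2}-o_{\rm P}(1).\qquad\square$$

### S1.5 Technical Lemmas and Their Proofs

**Lemma S1.** *Under Assumptions 1 and 2, there are random scalars $g_1,\dots,g_m$ with the following properties, uniformly over $\mathcal P(\lambda)$. With probability tending to one, they lie in $[(m+2)^{-1},1]$ and are at least $(m+2)^{-2}$ apart. With $s_j$ as in (3) and $s_0=0$,*
$$\|\widehat\gamma_j\beta-s_j\|\lesssim_{\rm P}\eta,\qquad\|\widehat\gamma_j\|^2\lesssim_{\rm P}T/N\qquad(1\le j\le m),$$
$$\|\widehat H_{ij}-\Sigma_z-(\alpha-s_i)(\alpha-s_j)'\|\lesssim_{\rm P}\eta\qquad(0\le i,j\le m).$$

*Proof.* Rotate the predictors and the factors so that the first $K$ rows of $\beta$ form the diagonal matrix $(N\Theta/T)^{1/2}$ and the other rows vanish. This preserves the laws of $\epsilon$ and $F$. Split $U$ accordingly into $U_1$ and $U_2$. Then
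$$X'X/N=M+PP',\qquad M=U_2'U_2/N,\qquad P=T^{-1/2}F'\Theta^{1/2}+N^{-1/2}U_1' .$$
Put $S_0=\mathbb I$. For $j\ge1$, put $S_j=(j\mathbb I+M)^{-1}$ and $g_j={\rm tr}\,S_j/T$. With probability tending to one, $\|M\|\le2$, which gives the claims about the $g_j$.

Let $\Omega=(\mathbb I+\Theta)^{1/2}$, $H=\Theta^{1/2}\Omega^{-1}$, $\bar P=P\Omega^{-1}$ and $\bar Y=Y'/\sqrt T$. Note that $\|H\|\le1$. Let $S$ be any function of $M$ with $\|S\|\le1$, and write $\kappa={\rm tr}\,S/T$. The columns of $F$ and $Z$ are i.i.d. and independent of $U$, and $\|U_1\|^2\lesssim_{\rm P}T$. Conditional means and variances therefore give
$$\bar P'S\bar P=\kappa H^2+O_{\rm P}(\eta),\quad \bar P'S\bar Y=\kappa H\alpha'+O_{\rm P}(\eta),\quad \bar Y'S\bar Y=\kappa(\alpha\alpha'+\Sigma_z)+O_{\rm P}(\eta).\tag{S11}$$

The Woodbury identity yields $R_j\bar Y=S_j(\bar Y-\bar Pd_j)$, where $d_0=0$ and, for $j\ge1$,
$$d_j=(\Omega^{-2}+\bar P'S_j\bar P)^{-1}\bar P'S_j\bar Y .$$
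Since $\Omega^{-2}+g_jH^2=\Omega^{-2}(\mathbb I+g_j\Theta)\succeq g_j\mathbb I$, equation (S11) implies $\|d_j\|\lesssim_{\rm P}1$ and $d_j'H=s_j+O_{\rm P}(\eta)$. The definition of $d_j$ also gives $\bar P'R_j\bar Y=\Omega^{-2}d_j$. Therefore
$$\widehat\gamma_j\beta=\bar Y'R_jP\Theta^{1/2}=d_j'H,$$
which proves the first bound. The second follows from $\|R_j(X'X/N)R_j\|\le1$ and $\|Y\|^2\lesssim_{\rm P}T$.

Finally, apply (S11) with $S=S_iS_j$, for which $\kappa\ge(m+2)^{-2}$:
$$\bar Y'R_iR_j\bar Y=(\bar Y-\bar Pd_i)'S_iS_j(\bar Y-\bar Pd_j)=\kappa\{\Sigma_z+(\alpha-s_i)(\alpha-s_j)'\}+O_{\rm P}(\eta).$$
The matrix $R_iR_j-S_iS_j$ has rank at most $2K$ and norm at most two. Hence ${\rm tr}(R_iR_j)/T=\kappa+O(1/T)$, and the last bound follows. □

**Lemma S2.** *Let Assumption 2 hold, and let $g_1,\dots,g_J$ obey the bounds in Lemma S1. Then $\alpha=\sum_{j\le J}B_js_j$ for $D\times D$ matrices with $\|B_j\|\lesssim\bar\delta^J$, where $\bar\delta=1\vee\delta$.*

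*Proof.* Put $V=(\bar\delta\Theta)^{-1}$, so that $\|V\|\le1$. We first show that
$$\alpha V^J=\sum_{l=0}^{J-1}C_l\,\alpha V^l\quad\text{with }\|C_l\|\lesssim1.\tag{S12}$$
For $D=1$, this is the Cayley–Hamilton theorem.

For $D\ge2$, write $\alpha=\alpha_0O_1$, where $\alpha_0$ and its inverse are bounded and $O_1$ has orthonormal rows. Complete $O_1$ to an orthogonal matrix with further rows $O_2$, and let $V_{ab}=O_aVO_b'$. Then $O_aV=V_{a1}O_1+V_{a2}O_2$. Induction gives
$$O_1V^{j+1}=V_{12}V_{22}^{\,j}O_2+\sum_{l\le j}C_{jl}O_1V^l$$
with bounded $C_{jl}$. Combine these identities for $j=0,\dots,J-1$, using the coefficients of the characteristic polynomial of $V_{22}$. That polynomial is monic of degree $J-1$ and has bounded coefficients. The terms in $O_2$ cancel, and multiplying by $\alpha_0$ gives (S12).

Multiplying (S12) on the right by $V^{-J}$ yields $\alpha=\sum_{l=1}^JA_l\alpha\Theta^l$ with $\|A_l\|\lesssim\bar\delta^{\,l}$. With $q(t)=\prod_{j\le J}(1+g_jt)$, we obtain
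$$\alpha=\alpha\{q(\Theta)-\mathbb I\}q(\Theta)^{-1}+\sum_{l=1}^JA_l\alpha\Theta^lq(\Theta)^{-1}.$$
The functions $g_jt/(1+g_jt)$ form a basis of $\{p/q:\deg p\le J,\ p(0)=0\}$. The coordinates of $(q-1)/q$ and $t^l/q$ in this basis are bounded, because $(g_1,\dots,g_J)$ ranges over a compact set of tuples with distinct positive entries. Substituting these expansions proves the lemma. □

**Lemma S3.** *Let $\Delta={\rm diag}(t_1,\dots,t_K)$ with $0<t_k\lesssim\tau\to0$. Under ${\rm P}$, let $G=W+F'\Delta F/T$, where $W$ is GOE and $F$ is an independent standard Gaussian matrix. Under ${\rm Q}$, let $G$ be GOE conditioned on $\|G\|\le3$, and let the rows $F_k$ be conditionally independent $\mathcal N(0,\{(1+t_k^2)\mathbb I-t_kG\}^{-1})$. Then the total variation distance between the two laws of $(F,G)$ tends to zero.*

*Proof.* Let $\varphi_k(\mu)=\log(1+t_k^2-t_k\mu)$ on $[-3,3]$, extended continuously by constants outside this interval. Its Lipschitz constant is $O(\tau)$. Write $S=FF'/T$.

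Relative to the product of the standard Gaussian and GOE laws, ${\rm P}$ has log density
$$\frac12\sum_kt_kF_kGF_k'-\frac T4{\rm tr}\{(\Delta S)^2\}.$$
On $\{\|G\|\le3\}$, the law ${\rm Q}$ has log density
$$\frac12\sum_k\{t_kF_kGF_k'+{\rm tr}\,\varphi_k(G)\}-\frac T2{\rm tr}(\Delta^2S)-\log{\rm P}(\|W\|\le3).$$
This event has ${\rm P}$-probability tending to one, and on it
$$\log\frac{d{\rm Q}}{d{\rm P}}=\frac12\sum_k\Big\{{\rm tr}\,\varphi_k(G)-\frac{Tt_k^2}2\Big\}+\frac T4{\rm tr}\big[\{\Delta(S-\mathbb I)\}^2\big]+o(1).\tag{S13}$$
Under ${\rm P}$, the second term is $O_{\rm P}(\tau^2)$. Since $G\succeq W$, we also have $|{\rm tr}\,\varphi_k(G)-{\rm tr}\,\varphi_k(W)|\lesssim\tau\,{\rm tr}(G-W)\lesssim_{\rm P}\tau^2$. The Gaussian Poincaré inequality gives ${\rm Var}\{{\rm tr}\,\varphi_k(W)\}\lesssim\tau^2$.

Timushev et al. (2008) prove that the expected spectral distribution of the $T\times T$ GOE is within $O(1/T)$ of the semicircle law in Kolmogorov distance. Integrating by parts, with $\mu=2\cos\omega$,
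$${\rm E}\,{\rm tr}\,\varphi_k(W)=T\int_0^\pi\varphi_k(2\cos\omega)\frac{1-\cos2\omega}{\pi}\,d\omega+O(\tau)=\frac{Tt_k^2}2+O(\tau).$$
The last equality uses $\varphi_k(2\cos\omega)=-2\sum_{j\ge1}t_k^j\cos(j\omega)/j$.

Thus (S13) tends to zero in ${\rm P}$-probability. The total variation distance equals ${\rm E}_{\rm P}\max(1-d{\rm Q}/d{\rm P},0)$, which tends to zero by bounded convergence. □

**Lemma S4.** *Suppose $\delta\ge N^{c_0}$, and fix an integer $p\ge2$ with $N\tau^{p/2}\to0$. In Step 2 of Section S1.2, draw the entries of $\zeta$ from a finitely supported law whose first $p$ moments are standard normal, such as a Gauss–Hermite quadrature law. Then the law of $(F,Z,W,X)$ changes by $o(1)$ in total variation. The new conditional mean $\bar\beta^\circ$ of $\beta$ satisfies $\|\bar\beta^\circ-\bar\beta\|=o_{\rm P}(1)$.*

*Proof.* Condition on $(F,Z,W)$, and assume $\|W\|\le3$ and $\|F\|^2\le2T$. The rows of $XA^{-1}$ are i.i.d. Each equals $z'B$ plus standard Gaussian noise, where $z'$ is a row of $\zeta$ and $B=\{\Delta_i/(7T)\}^{1/2}FA^{-1}$. Note that $\|B\|^2\lesssim\tau$.

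Let $\Lambda_z$ be the likelihood ratio of such a row, given $z$, against pure noise. Let $\varpi$ be the difference of the two laws of $z$. For $\chi(z)=1$ or $\chi(z)=z_k$, the expectation under pure noise satisfies
$${\rm E}\Big(\int\chi(z)\Lambda_z\,d\varpi(z)\Big)^2=\iint\chi(z)\chi(\tilde z)\exp(z'BB'\tilde z)\,d\varpi(z)\,d\varpi(\tilde z)\lesssim\tau^p .$$
Indeed, the Taylor terms of the exponential of degree below $p$ integrate to zero. The remainder is at most $|x|^pe^{|x|}$ with $|x|\lesssim\tau\|z\|\|\tilde z\|$, and this is integrable for small $\tau$.

Let $f$ and $f^\circ$ be the two densities of a row, and let $e$ and $e^\circ$ be the two conditional means of $z$. By the Cauchy–Schwarz inequality,
$$\int|f-f^\circ|+\int\|ef-e^\circ f^\circ\|\lesssim\tau^{p/2}.$$
Since $e^\circ$ is bounded, it follows that $\int\|e-e^\circ\|f\lesssim\tau^{p/2}$. Summing over the $N$ rows proves both claims. □
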